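# Sensor Noise Destroys the Exponential Benefit of Look-ahead in Non-Stationary MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a uniformly ergodic non-stationary Markov Decision Process (MDP), forecasts of the next $k$ steps make the regret per step exponentially small in $k$. Zhang, Nakahira and Qu proved this for a learner that sees the state, and proposed the partially observable case as future work. We show that the guarantee fails as soon as the state is misread with some probability $\xi>0$. It fails with three states, exact forecasts, and a benchmark that uses the same sensor as the learner. We then find the rate that replaces it, up to constants that depend only on the ergodicity parameters. For long windows, the minimax regret per step is of order $\xi/k$ under one-step ergodicity. Under multi-step ergodicity it is of order $\min\{1,\xi/((1-2\xi)^2k)\}$ for $\xi<1/2$, and it does not decay at all for $\xi\ge1/2$. Receding-horizon control misses these decaying rates: its worst-case regret per step stalls at order $\xi$, however long the window is.

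## 1 Introduction

A controller with good forecasts may still be unsure of its present state. A charging station can know tomorrow's prices and only estimate the charge of each battery. A dispatcher can know the coming traffic and occasionally receive a wrong report from a server. Such measurement errors are usually small, and the theory of predictive control often leaves them out.

Without them, forecasts are very powerful. Suppose that the state distributions of any two policies come within total variation $\gamma<1$ after $J$ steps. Zhang et al. (2025) show that Model Predictive Dynamical Programming (MPDP), which solves the forecast window at every step and plays the first action, has regret $O(T\gamma^{\lfloor k/J\rfloor}D)$ with exact forecasts. Here $T$ is the time horizon, $k$ is the prediction horizon and $D$ is a diameter. A window of logarithmic length therefore removes almost all regret. Their conclusion names partially observable MDPs (POMDPs) as a next step.

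An extension looks plausible. The hidden chain forgets its past exponentially fast, and with an accurate sensor so does the Bayes filter. If the benchmark uses the same sensor, the learner's only handicap is again its finite window. This leads to our question: how fast can regret decay with the prediction horizon when the state is misread with probability $\xi$?

**Contribution:** We show that exponential decay holds only at $\xi=0$, and we determine the rate for long windows at every other noise level. The table gives the order of the worst-case regret per step, with $K=k+1$. The last two rows assume $k\ge 2J\log(1/\xi)/\log(1/\gamma)$. The hidden constants depend on $J$ and $\gamma$, but not on $k$, $\xi$, or the numbers of states and actions.

| Sensor error | Best algorithm, $J=1$ | Best algorithm, $J\ge2$ | MPDP on beliefs |
|---|---|---|---|
| $\xi=0$ | $\gamma^{k}$ | $\gamma^{k/J}$ | $\gamma^{k/J}$ |
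| $0<\xi<1/2$ | $\xi/K$ | $\min\{1,\ \xi/((1-2\xi)^2K)\}$ | $\xi$ |
| $\xi\ge1/2$ | $1/K$ | $1$ | $1$ |

The first row is the rate of Zhang et al. (2025). The other two are, to our knowledge, new. Their lower bounds use at most four states and three actions.

The lower bounds rest on a simple effect. Ergodicity erases the consequences of a decision with constant probability, but a learner with a noisy sensor is never sure that the erasure has happened. Reversing the decision then costs order $\xi$ at every later time. The main work in the upper bounds is to show that nothing worse can occur. For this we bound the span of the value function over the whole belief simplex, independently of its dimension.

### 1.1 Related Works

**Look-ahead in MDPs and control** Alden and Smith (1992) showed that a Doeblin coefficient acts like a discount factor in rolling-horizon error bounds. Zhang et al. (2025) obtain exponential decay from span contraction and allow inexact forecasts. Musavi and Ornik (2026) use a similar contraction when information arrives intermittently. Geometric rates with matching lower bounds are known for linear quadratic control (Yu et al., 2020) and for discounted MDPs with predicted transition outcomes (Lu et al., 2026). These results do not give the minimax value of look-ahead in a POMDP.

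In online optimization with switching costs, Lin et al. (2012) showed that receding-horizon control can fail to improve with the window, while averaging fixed-horizon plans gives an error of order $1/k$. Our three-state instances embed a switching-cost problem in an ergodic MDP. Our algorithm borrows the idea of a commitment length from Chen et al. (2016).

**Partially observable MDPs** Kaijser (1975) gave an ergodic hidden chain whose filter does not forget. Yu and Bertsekas (2008) showed that the optimal average cost can likewise depend on the initial belief. Our four-state instance is a controlled, noisy version of Kaijser's mechanism.

Span bounds for POMDP values are known under additional conditions. Xiong et al. (2021) need all transition probabilities to be positive. Demirci et al. (2023) need, in our notation for $J=1$, that $\gamma(3-2\delta)<1$, where $\delta$ is the least overlap between two rows of the sensor. For $J=1$ our bound holds for every $\gamma<1$ and every sensor.

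Exponential forgetting under informative observations is due to Golowich et al. (2022); see also Dobson et al. (2026). Song et al. (2025) obtain a factor of order $\sqrt\xi$ per step for nearly exact sensors. Forgetting is only a tool here, and we prove the form we need in Lemma 3.2.

## 2 Problem Formulation

An instance consists of finite sets $\mathcal S$ and $\mathcal A$, a known initial state $s_0$, and a sequence $(O_t,r_t,P_t)_{t=0}^{T-1}$ fixed in advance. At step $t$ the learner receives a reading $o_t\in\mathcal S$ drawn from $O_t(\cdot|s_t)$ and picks an action $a_t$. It earns $r_t(s_t,a_t)\in[0,1]$, and the state moves to $s_{t+1}\sim P_t(\cdot|s_t,a_t)$. The readings are its only feedback.

Forecasts are exact: at step $t$ the learner knows $(O_i,r_i,P_i)$ for all $i\le t+k$. It may randomize, and it knows $T$ and the parameters below. We write $K=k+1$ and $\|p-p'\|_{\rm TV}=\frac12\|p-p'\|_1$.

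**Assumption 1 (sensor error).** For a given $\xi\in[0,1]$, we have $O_t(s|s)\ge1-\xi$ for all $t$ and $s$.

The case $\xi=0$ is an MDP, and $\xi=1$ allows any sensor.

**Assumption 2 (uniform ergodicity).** For a given integer $J\ge1$ and $\gamma\in(0,1)$,
$$\big\|(P_t^{\pi_t}\cdots P_{t+J-1}^{\pi_{t+J-1}})(\cdot|s)-(P_t^{\pi'_t}\cdots P_{t+J-1}^{\pi'_{t+J-1}})(\cdot|s')\big\|_{\rm TV}\le\gamma$$
for all $t\le T-J$, all states $s,s'$, and all decision rules $\pi_i,\pi_i':\mathcal S\to\mathcal A$. Here $P_i^{\pi_i}$ is the transition matrix under $\pi_i$.

Zhang et al. (2025) require this only when one of the two policies is optimal, and their product has $J+1$ factors. Our hard instances therefore satisfy their assumption too. Our upper bounds use the all-pairs form.

Let $V^*$ be the best expected total reward of a policy that knows the whole instance but sees only the readings. Let $V^{\rm ALG}$ be the learner's expected total reward. The regret and the minimax regret per step are
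$$\mathcal R(\mathrm{ALG})=V^*-V^{\rm ALG},\qquad \mathfrak R(k,\xi)=\limsup_{T\to\infty}\frac1T\inf_{\rm ALG}\ \sup_{\text{instances}}\mathcal R(\mathrm{ALG}).$$
The supremum runs over all instances satisfying both assumptions. Throughout,
$$\eta=1-\gamma,\qquad \alpha=\max\{1-2\xi,0\},\qquad \varepsilon=\tfrac13\min\{\gamma,\tfrac12\}.$$
The letters $c,C$ denote positive constants that depend only on $(J,\gamma)$, and $\asymp$ means equality up to such constants. The following two systems underlie our lower bounds.

**Example 1 (an unreliable log).** The actions are $0$ and $1$. The state is a binary word of length at most $n$, initially the empty word $\bot$. With probability $\gamma$, the action is appended and the last $n$ letters are kept. Otherwise the word is erased to $\bot$. The sensor reports $\bot$ with probability $\xi$ and the true word otherwise. Assumption 2 holds for every $J$, since each transition leads to $\bot$ with probability $\eta$. For $n=1$ there are three states.

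**Example 2 (tracking a bit).** The state is $(x,z)\in\{0,1\}^2$. The learner either guesses $x$ or rests, so there are three actions. The next state has a fresh uniform bit $z'$ and $x'=x\oplus z'\oplus f$. Here $f=0$ after a guess, and $f$ is Bernoulli$(3\varepsilon)$ after a rest. The sensor reports $z$ correctly and flips $x$ with probability $(1-\alpha)/2\le\xi$. A learner that knows $x$ keeps knowing it for as long as it does not rest.

## 3 Preliminary

### 3.1 Span Semi-norm and Value Functions

For a bounded function $f$, let $\operatorname{sp}(f)=\sup f-\inf f$. The Bellman operator of the hidden MDP is
$$L_tv(s)=\max_a\{r_t(s,a)+P_t(\cdot|s,a)\cdot v\}.$$

**Proposition 3.1.** *Take any two initial laws at time $t$ and any two randomized, history-dependent policies. Under Assumption 2, the resulting laws of $s_{t+J}$ are within total variation $\gamma$. Moreover, $\mathbf L=L_t\circ\cdots\circ L_{t+J-1}$ satisfies $\operatorname{sp}(\mathbf Lu-\mathbf Lv)\le\gamma\operatorname{sp}(u-v)$.*

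The second claim is the span contraction used by Zhang et al. (2025). The short proof is in Appendix A.

To avoid boundary cases, we extend each instance to $t\ge T$ with a perfect sensor and transitions into one fixed state. Both assumptions then hold at all times.

For a nonnegative vector $\mu$, write $|\mu|=\sum_s\mu(s)$ and $\mu_o(s)=\mu(s)O_t(o|s)$, with $t$ clear from context. Fix an end time $N\le T$ and count only rewards earned before $N$. Let $V_t^N(b)$ be the optimal value from step $t$ when $s_t$ has law $b$ *after* the reading $o_t$. Let $\bar V_t^N(p)$ be the optimal value when $s_t$ has law $p$ *before* that reading. Both vanish for $t\ge N$. For $t<N$,
$$\bar V_t^N(p)=\sum_o|p_o|\,V_t^N(p_o/|p_o|),\qquad V_t^N(b)=\max_a\{b\cdot r_t(\cdot,a)+\bar V_{t+1}^N(bP_t^a)\},\tag{1}$$
where terms of zero mass are omitted. In particular, $V^*=\bar V_0^T(\delta_{s_0})$.

Put $v_t^N(s)=V_t^N(\delta_s)$. Since $V_t^N$ is a maximum of linear functions,
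$$V_t^N(b)\le b\cdot v_t^N,\qquad \bar V_t^N(p)\le p\cdot v_t^N.\tag{2}$$

### 3.2 Distance between Beliefs

For nonnegative vectors, define
$$F(\mu,\nu)=\sum_s\sqrt{\mu(s)\nu(s)},\qquad \Psi(\mu,\nu)=\sqrt{|\mu||\nu|-F(\mu,\nu)^2}.$$
Thus $\Psi$ is the area of the parallelogram spanned by $\sqrt\mu$ and $\sqrt\nu$. It satisfies $\Psi(x\mu,y\nu)=\sqrt{xy}\,\Psi(\mu,\nu)$ for scalars $x,y\ge0$. For probability vectors, Cauchy–Schwarz gives $\|b-b'\|_{\rm TV}\le\Psi(b,b')\le1$.

**Lemma 3.2.** *Let $\mu,\nu$ be nonnegative vectors.*

*(a) If any two rows of a stochastic matrix $P$ are within total variation $g\le1$, then $\Psi(\mu P,\nu P)\le\sqrt{g(2-g)}\,\Psi(\mu,\nu)$.*

*(b) Under Assumption 1, $\sum_o\Psi(\mu_o,\nu_o)\le\min\{2\sqrt\xi,\sqrt{1-\alpha^2/4}\}\,\Psi(\mu,\nu)$.*

The proof is in Appendix A.

## 4 Main Results

### 4.1 Algorithm Design

The algorithm plans over the whole window and keeps each plan for $m$ steps, where $1\le m\le K$. A plan is a feedback policy, so the learner still reacts to every reading.

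> **Algorithm 1** Committed planning on beliefs
>
> For $t=0,m,2m,\dots$ while $t<T$:
> 1. Receive $o_t$ and compute the posterior $b_t$ of $s_t$.
> 2. Set $N=\min\{t+K,T\}$ and find a policy attaining $V_t^N(b_t)$.
> 3. Follow that policy for $m$ steps, or until time $T$.

The case $m=1$ is the direct extension of MPDP, which we call *MPDP on beliefs*. Line 2 solves a finite-horizon POMDP, and we make no claim about running time.

### 4.2 Regret Guarantee

The effect of the sensor is captured by
$$\kappa=\begin{cases}\xi,&J=1,\\ \xi/(1-2\xi)^2,&J\ge2,\ \xi<1/2,\\ \infty,&J\ge2,\ \xi\ge1/2.\end{cases}$$

**Theorem 4.1.** *For all $k\ge0$ and $\xi\in[0,1]$,*
$$c\min\Big\{1,\ \gamma^{k/J}+\frac\kappa K\Big\}\le\mathfrak R(k,\xi)\le C\min\{1,U\},\qquad U=\min_{1\le m\le K}\frac{\gamma^{(K-m)/J}+\kappa}{m}.$$
*Algorithm 1 with a minimizing $m$ has regret at most $CT\min\{1,U\}$ for every $T$. If $J=1$, then $\mathfrak R(k,\xi)\asymp U$ for all $k$ and $\xi$.*

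**Corollary 4.2.** *If $\gamma^{k/J}\le\xi^2$ or $\xi\ge1/4$, then*
$$\mathfrak R(k,\xi)\asymp\min\{1,\kappa/K\}.$$
*If $\gamma^{k/J}\ge\xi$ and $\xi<1/4$, then $\mathfrak R(k,\xi)\asymp\gamma^{k/J}$.*

Look-ahead therefore pays off exponentially only until $\gamma^{k/J}$ reaches the sensor error. The one range where we do not determine the order is $J\ge2$, $\xi<1/4$ and $\xi^2<\gamma^{k/J}<\xi$. There our bounds differ by a factor of at most $C\log(1/\xi)$.

The lower bounds also hold at finite horizons. On the three-state version of Example 1, every algorithm has worst-case regret at least
$$\frac{\gamma\xi\,(T-K)}{4K}.$$
For fixed $\xi>0$, a logarithmic window thus leaves regret $\Omega(T/\log T)$, and regret $O(\sqrt T)$ requires $k=\Omega(\sqrt T)$. Bounded regret requires a window of length linear in $T$.

Re-planning at every step does worse still.

**Theorem 4.3.** *For all $k\ge0$, $\xi\in(0,1]$ and $T\ge K+2$, there is an instance with three states and two actions, satisfying Assumption 1 and Assumption 2 for every $J$, on which MPDP on beliefs has regret at least*
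$$\frac{\gamma(1-\gamma)^2\xi}{16}(T-K-2)-\frac14,$$
*however it breaks ties. As $T\to\infty$, its worst-case regret per step is $\asymp\gamma^{k/J}+\xi$.*

Section 5 outlines the argument. The proofs of Theorem 4.1 and Corollary 4.2 are completed in Appendix E, and that of Theorem 4.3 in Appendix F.

## 5 Proof Outline

The first step gives the lower bounds. The remaining three give the upper bound and assume $\kappa<\infty$.

**Step 1: Making a decision costly to reverse.** In Example 1 the log is nonempty with posterior probability at least $\gamma\xi$ at every step $t\ge1$, whatever the learner has seen. Charging for disagreement with the log makes every change of action cost order $\xi$. In Example 2, a learner that has lost track of the bit needs order $\alpha^{-2}$ error-prone guesses to recover it. In both cases we place the reward that decides the right choice just beyond the window.

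**Proposition 5.1.** *Let $T>K$. For every algorithm and each item below, some instance satisfying Assumptions 1 and 2 forces at least the stated regret.*

*(a) $\frac{T-K}{4m}\min\{\gamma\xi,\gamma^{K+1-m}\}$, for any $1\le m\le K$. For $m=K$ the instance has three states.*

*(b) $\frac{T-K}{4}\gamma^{k/J+2}$.*

*(c) $\frac{\varepsilon\ell}{16}\lfloor T/(2\ell+k)\rfloor$, if $J\ge2$ and $\ell\ge1$ is an integer with $\ell\alpha^2\le\varepsilon$. The instance has four states.*

The proof is in Appendix B. Part (b) is the familiar delayed-reward argument and needs no noise.

**Step 2: Bounding the span on beliefs.** Let $g=\gamma$ if $J=1$ and $g=1$ otherwise. By Lemma 3.2, a transition followed by a reading contracts $\Psi$, summed over readings, by the factor
$$\lambda=\sqrt{g(2-g)}\,\min\{2\sqrt\xi,\sqrt{1-\alpha^2/4}\}<1.$$
Let $h_0$ be the least positive integer with $\lambda^{h_0}\le1/2$. Then $h_0\le C$ if $J=1$, and $h_0\le7/\alpha^2$ if $\xi<1/2$. Also,
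$$h_0=1\ \text{ if }\xi\le1/16,\qquad\text{and hence}\qquad h_0\le C(1+\kappa)\ \text{ in all cases.}\tag{3}$$

Fix $N$ and let $B=\sup_t\operatorname{sp}(V_t^N)$. Let $\Lambda$ be the least constant such that $|V_t^N(b)-V_t^N(b')|\le\Lambda\Psi(b,b')$ for all $t,b,b'$. Both are at most $N$. Forgetting bounds $\Lambda$ in terms of $B$, and ergodicity bounds $B$ in terms of a small multiple of $\Lambda$. Together they remove the dependence on $N$.

**Proposition 5.2.** *$B\le Ch_0$ and $\Lambda\le Ch_0$.*

The proof is in Appendix C.

**Step 3: Bounding the truncation error.** For small $\xi$, we show that $\bar V_t^N$ is within $C\xi$ of a linear function. The vectors $v_t^N$ then obey the Bellman recursion of the hidden MDP up to $C\xi$, so Proposition 3.1 applies.

**Proposition 5.3.** *For $t\le N\le T$, we have $\operatorname{sp}(\bar V_t^T-\bar V_t^N)\le C(\gamma^{(N-t)/J}+\kappa)$.*

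The proof is in Appendix D.

**Step 4: Bounding regret.** Algorithm 1 pays the truncation error once per plan, at distance $K-m$ from the end of the window. There are at most $T/m$ truncated plans, which gives $U$.

## 6 Conclusion

The exponential guarantee of Zhang et al. (2025) does not extend to partially observable MDPs, for any algorithm or any positive sensor error. For long windows the minimax regret per step is of order $\min\{1,\kappa/K\}$, and committing to plans attains it. Under multi-step ergodicity, longer forecasts drive the regret per step to zero exactly when $\xi<1/2$. We leave open the crossover range for $J\ge2$, the best dependence on $J$ and $\gamma$, and upper bounds for inexact forecasts.

## A Contraction

**Proof of Proposition 3.1.** Fix a set of states. By backward induction, the largest and smallest probabilities that $s_{t+J}$ lies in this set are attained by single initial states and deterministic decision rules. Assumption 2 bounds their difference by $\gamma$.

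For the second claim, let $P$ and $P'$ be the $J$-step matrices of policies attaining $\mathbf Lu$ and $\mathbf Lv$. Then $P'(u-v)\le\mathbf Lu-\mathbf Lv\le P(u-v)$. Any entry of the right side exceeds any entry of the left side by at most $\gamma\operatorname{sp}(u-v)$. ∎

Part (a) of Lemma 3.2 is a form of the strong data-processing inequality of Cohen et al. (1993). The use of exterior products in part (b) comes from the study of quantum trajectories (Benoist et al., 2019).

**Proof of Lemma 3.2(a).** By homogeneity, assume $|\mu|=|\nu|=1$. For $u>0$, let $\omega=|\min(\mu,u\nu)|$, with the minimum taken entrywise. Removing this common part leaves masses $1-\omega$ and $u-\omega$. The matrix $P$ maps any two probability vectors to vectors that overlap in mass at least $1-g$. Hence
$$|\min(\mu P,u\nu P)|\ge\omega+(1-g)(\min\{1,u\}-\omega).$$
Integrate this using the identity $\sqrt{xy}=\frac14\int_0^\infty\min\{x,uy\}\,u^{-3/2}\,du$. With $H=1-F(\mu,\nu)\in[0,1]$, we obtain $1-F(\mu P,\nu P)\le gH$. Therefore
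$$\Psi(\mu P,\nu P)^2\le gH(2-gH)\le g(2-g)H(2-H)=g(2-g)\Psi(\mu,\nu)^2.$$
The second inequality holds because $(2-g)(2-H)-(2-gH)=2(1-g)(1-H)\ge0$. ∎

**Proof of Lemma 3.2(b).** If $\sqrt\mu$ and $\sqrt\nu$ are linearly dependent, both sides vanish. Otherwise let $x,y$ be any orthonormal basis of their span, and let $D_o=\operatorname{diag}(\sqrt{O_t(o|s)})_s$. A linear map scales all areas in a plane by the same factor, so
$$\sum_o\Psi(\mu_o,\nu_o)=A\,\Psi(\mu,\nu),\qquad A=\sum_o\|D_ox\wedge D_oy\|.$$

Write $D_o=R_o+E_o$, where $R_o$ keeps only the $(o,o)$ entry. Since $R_ox\wedge R_oy=0$,
$$D_ox\wedge D_oy=E_ox\wedge D_oy+R_ox\wedge E_oy.$$
For a unit vector $w$, we have $\sum_o\|E_ow\|^2\le\xi$ and $\sum_o\|R_ow\|^2\le\sum_o\|D_ow\|^2=1$. Cauchy–Schwarz gives $A\le2\sqrt\xi$.

For the other bound, regard the entrywise squares $x^2,y^2$ as probability vectors. Entrywise, $|x^2-y^2|+|2xy|\ge x^2+y^2$. The quantity $2xy$ is the difference of squares for the rotated basis $(x\pm y)/\sqrt2$. After rotating if necessary, we may therefore assume $\|x^2-y^2\|_{\rm TV}\ge1/2$. For every signed vector $w$,
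$$\|wO_t\|_1\ge\sum_o\Big(|w(o)|O_t(o|o)-\sum_{s\ne o}|w(s)|O_t(o|s)\Big)\ge(1-2\xi)\|w\|_1.$$
So $\|x^2O_t-y^2O_t\|_{\rm TV}\ge\alpha/2$, and
$$A\le\sum_o\|D_ox\|\,\|D_oy\|=F(x^2O_t,y^2O_t)\le\sqrt{1-\alpha^2/4}.\qquad∎$$

## B Lower bounds on regret

We specify costs in $[0,1]$, and the reward is one minus the cost. The costs depend on independent uniform bits $\theta_0,\theta_1,\dots$. A lower bound on the average regret over these bits holds for some fixed choice of them. Let $\mathcal F_t$ be generated by these bits, the learner's random seed, and the readings up to step $t$. The actions up to $a_t$ are $\mathcal F_t$-measurable.

### B.1 Proof of Proposition 5.1(a) and (b)

Use Example 1 with $n=K+1-m$. For $t\ge1$, the erasure coin that produces $s_t$ and the sensor coin at step $t$ are independent of the past. Hence
$$\Pr(s_t\ne\bot\mid\mathcal F_t)=\begin{cases}1,&o_t\ne\bot,\\ \rho,&o_t=\bot,\end{cases}\qquad \rho=\frac{\gamma\xi}{1-\gamma+\gamma\xi}\ge\gamma\xi.\tag{4}$$

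Epoch $j\ge0$ consists of steps $jm,\dots,jm+m-1$. There are two charges, each of size $1/2$.

- *Switching.* At each step $t$ that does not begin an epoch, charge if $s_t\ne\bot$ and $a_t$ differs from the last letter of $s_t$.
- *Test $j$.* At step $jm+K$, charge if the word has length $n$ and its first letter differs from $\theta_j$.

At step $jm+K$, a word of length $n$ starts with $a_{jm+m-1}$, the last action of epoch $j$. Playing $\theta_j$ throughout each epoch $j$ therefore costs nothing, and the regret equals the learner's expected cost.

By (4), the expected switching charge at a step $t$ that does not begin an epoch is at least $\frac\rho2\Pr(a_t\ne a_{t-1})$. The word at test $j$ has length $n$ exactly when none of the last $n$ transitions was an erasure. This event has probability $\gamma^n$ and is independent of $(a_{jm+m-1},\theta_j)$.

If $a_{jm}\ne\theta_j$, then either the learner switches within epoch $j$ or its last action in that epoch is wrong. So epoch $j$ and its test together cost at least
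$$\tfrac12\min\{\rho,\gamma^n\}\Pr(a_{jm}\ne\theta_j).$$
The bit $\theta_j$ first enters the forecasts at step $jm+1$, so this probability is $1/2$. At least $(T-K)/m$ tests occur before time $T$, which proves (a).

For (b), take $m=1$, $n=K$ and a perfect sensor. Toss the erasure coin only in transitions $P_t$ with $t$ divisible by $J$. In all other transitions, an empty word stays empty and a nonempty word has the action appended. Any $J$ consecutive transitions contain exactly one toss and end at $\bot$ with probability $\eta$. So Assumption 2 holds.

The word at test $j$ has length $K$ exactly when $s_{j+1},\dots,s_{j+K}$ are all nonempty. This requires at most $k/J+2$ successful tosses. The tosses and $a_j$ are jointly independent of $\theta_j$, so each of the $T-K$ tests costs at least $\gamma^{k/J+2}/4$ in expectation. ∎

### B.2 Proof of Proposition 5.1(c)

Use Example 2 in epochs of length $H=2\ell+k$. Start at $(0,0)$, and let the last transition of each epoch reset the state to $(0,0)$. Each epoch has three phases, of lengths $\ell$, $k$ and $\ell$. The costs in epoch $j$ are as follows, and an incomplete final epoch has no costs.

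| | Phase 1 | Phase 2 | Phase 3 |
|---|---|---|---|
| Wrong guess | $1$ | $1$ | $1$ |
| Right guess | $\varepsilon/8$ | $0$ | $0$ |
| Rest | $0$ | $0$ | $\theta_j$ |

*Ergodicity.* It suffices to treat $J=2$, because laws after more steps are mixtures of laws after the last two. If $P_{t+1}$ is a reset, all laws of $s_{t+2}$ agree. Otherwise $z_{t+2}$ is uniform and independent of the bit $x_{t+2}\oplus z_{t+2}=x_{t+1}\oplus f$. The law of this bit thus determines the law of $s_{t+2}$.

If $P_t$ is a reset, then $x_{t+1}=0$, and the bit equals one with probability in $[0,3\varepsilon]$. If not, $x_{t+1}$ is uniform, and the probability lies in $[\frac{1-3\varepsilon}2,\frac{1+3\varepsilon}2]$ under every policy. Both intervals have length $3\varepsilon\le\gamma$.

*A potential for uncertainty.* Index the steps of one epoch by $t=0,\dots,H-1$. Let $u_t=\Pr(x_t=1\mid\mathcal F_t)$ and $e_t=\min\{u_t,1-u_t\}$. A guess at step $t$ has conditional expected cost at least $e_t$. Define
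$$\Phi(u)=1-\Big(1-\frac{\min\{u,1-u\}}{\varepsilon}\Big)_+^2 .$$
This function takes values in $[0,1]$, is symmetric about $1/2$, and equals $1$ on $[\varepsilon,1-\varepsilon]$. Its derivative is $2/\varepsilon^2$-Lipschitz, and $\Phi(u_t)\le2e_t/\varepsilon$. We examine its change at a step $t<H-1$.

After a rest, the probability that $x_{t+1}=1$, given $\mathcal F_t$ and $z_{t+1}$, lies in $[3\varepsilon,1-3\varepsilon]$. Since $\alpha^2\le\varepsilon<1/4$, the noisy reading has likelihood ratio between $1/3$ and $3$. Hence $u_{t+1}\in[\varepsilon,1-\varepsilon]$, and
$$\Phi(u_{t+1})=1\qquad\text{after a rest.}\tag{5}$$

After a guess, the same conditional probability is some $u\in\{u_t,1-u_t\}$. The noisy bit equals one with probability $q=\frac12+\alpha(u-\frac12)$. The posterior then has mean $u$ and variance
$$\frac{\alpha^2u^2(1-u)^2}{q(1-q)}\le\alpha^2u(1-u)\le\alpha^2e_t.$$
Taylor's inequality and the symmetry of $\Phi$ give
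$$\mathbb E[\Phi(u_{t+1})\mid\mathcal F_t]\ge\Phi(u_t)-\alpha^2e_t/\varepsilon^2\qquad\text{after a guess.}\tag{6}$$

*The cost of resting early.* Suppose $\theta_j=1$, and let $w_t=\frac\varepsilon4\min\{\ell,H-t\}$. These weights decrease only in phase 3, by $\varepsilon/4$ per step, and $w_H=0$. We claim that at every step of the epoch,
$$\mathbb E[\mathrm{cost}_t+w_{t+1}\Phi(u_{t+1})\mid\mathcal F_t]\ge w_t\Phi(u_t).\tag{7}$$
For a rest, this follows from (5) and the unit cost in phase 3. For a guess, (6) bounds the expected decrease of $w_t\Phi(u_t)$ by
$$\frac\varepsilon4\cdot\frac{2e_t}\varepsilon+\frac{\varepsilon\ell}4\cdot\frac{\alpha^2e_t}{\varepsilon^2}\le e_t.$$
At the last step $w_H=0$, so (5) and (6) are not needed there.

Let $M=\varepsilon\ell/8$. Suppose the learner first rests at a step $\sigma$ of phase 1. Summing (7) from $\sigma+1$ shows that its remaining conditional expected cost in the epoch is at least $w_{\sigma+1}=2M$.

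*Comparison with the benchmark.* Let $\chi$ be the probability that the learner rests at some point in phase 1 of epoch $j$. Forecasts made in that phase do not reach phase 3, so $\chi$ is the same for both values of $\theta_j$. A learner that never rests in phase 1 pays at least $M$. Its expected cost in the epoch is thus at least $(1-\chi)M$ when $\theta_j=0$, and at least $(1-\chi)M+2\chi M$ when $\theta_j=1$. The average is at least $M$.

A policy that knows $\theta_j$ can rest throughout when $\theta_j=0$, at no cost. When $\theta_j=1$, it can guess throughout and track $x_t$ exactly from the bits $z_t$, at cost $M$. Its average cost is $M/2$. Each complete epoch therefore contributes regret at least $M/2=\varepsilon\ell/16$. ∎

## C Span of the value function

We fix $N$ and omit it from the notation.

**Lemma C.1.** *For all $t$, all beliefs $b,b'$ and all integers $h\ge1$,*
$$V_t(b)-V_t(b')\le(h+gB)\|b-b'\|_{\rm TV}+\Lambda\lambda^h\Psi(b,b').$$

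**Proof.** Put $d=\|b-b'\|_{\rm TV}$. Take a deterministic policy that is optimal for $b$, defined arbitrarily on reading sequences that are impossible under $b$. Run it for $h$ steps from both $b$ and $b'$. The expected rewards over these steps differ by at most $hd$.

For $y=(o_{t+1},\dots,o_{t+h})$, let $\mu_y(s)$ and $\nu_y(s)$ be the probabilities, in the two runs, of reading $y$ and having $s_{t+h}=s$. The first action $a$ is the same in both runs. The laws of $y$ are therefore images of $bP_t^a$ and $b'P_t^a$ under one stochastic kernel, and they are within total variation $gd$.

The readings determine all actions, so $\mu_y$ and $\nu_y$ arise from $b$ and $b'$ by the same transitions and sensor updates. Applying Lemma 3.2 at each of the $h$ steps gives
$$\sum_y\Psi(\mu_y,\nu_y)\le\lambda^h\Psi(b,b').$$

From time $t+h$, continue each run optimally for its own posterior. The first run then earns $V_t(b)$, and the second earns at most $V_t(b')$. For each $y$, match mass $\min\{|\mu_y|,|\nu_y|\}\le\sqrt{|\mu_y||\nu_y|}$ between the runs. By homogeneity of $\Psi$, this mass contributes at most $\Lambda\Psi(\mu_y,\nu_y)$ to the difference of continuation values. The unmatched masses have equal totals, at most $gd$, and contribute at most $gdB$. Adding the three contributions proves the lemma. ∎

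**Proof of Proposition 5.2.** Lemma C.1 with $h=h_0$ gives $\Lambda\le h_0+B+\Lambda/2$, so
$$\Lambda\le2(h_0+B).\tag{8}$$
Now take $h=h_0\lceil\log_2(16/\eta^2)\rceil$ and put $\Delta=2h+\eta^2B/8$. By (8), $h+\Lambda\lambda^h\le\Delta$. Lemma C.1 then gives, for all $t,b,b'$,
$$V_t(b)-V_t(b')\le\Delta+gB\|b-b'\|_{\rm TV}.\tag{9}$$
It suffices to prove
$$B\le J+\Delta+(1-\eta^2/4)B.\tag{10}$$
Indeed, (10) rearranges to $B\le8(J+2h)/\eta^2\le Ch_0$, and (8) then bounds $\Lambda$.

If $J=1$, then (9) gives $B\le\Delta+(1-\eta)B$, which implies (10).

Let $J\ge2$, so that $\xi<1/2$, and fix $t,b,b'$. Let $p$ be the law of $s_{t+J}$ under an optimal policy from $b$. Let $p'$ be its law from $b'$ when one fixed action is played. By Proposition 3.1, there is a vector $0\le w\le\min(p,p')$ with $|w|=\eta$.

Let $z=\min V_{t+J}$ and $f=V_{t+J}-z$, so that $0\le f\le B$. Write $f(s)$ for $f(\delta_s)$. By (2),
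$$V_t(b)-z\le J+\sum_sp(s)f(s)\le J+\sum_sw(s)f(s)+\gamma B.\tag{11}$$

From $b'$, play the fixed action for $J$ steps and discard the readings before $o_{t+J}$. That reading equals $o$ with probability $q_o=|p'_o|$, and the posterior is then $b_o=p'_o/q_o$. Playing optimally from there gives $V_t(b')-z\ge\sum_oq_of(b_o)$. The sensor bound and (9) give
$$q_o\ge q_ob_o(o)=p'(o)O_{t+J}(o|o)\ge\frac{w(o)}2,\qquad f(b_o)\ge f(o)-\Delta-B+B\,b_o(o).$$
Since $f\ge0$, we may lower each weight $q_o$ to $w(o)/2$. Summing over $o$ with $w(o)>0$,
$$\begin{aligned}V_t(b')-z&\ge\sum_o\frac{w(o)}2\big(f(o)-B-\Delta\big)+B\sum_o\frac{w(o)^2}{4q_o}\\&\ge\sum_ow(o)f(o)-\eta B-\Delta+\frac{\eta^2B}4.\end{aligned}\tag{12}$$
The last line uses $f(o)-B\le0$ for the first sum and Cauchy–Schwarz for the second. Subtract (12) from (11) and take the supremum over $t,b,b'$ to obtain (10). ∎

## D Proof of Proposition 5.3

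If $\xi>1/16$, then $\kappa>1/16$. By Proposition 5.2 and (3), both $\bar V_t^T$ and $\bar V_t^N$ have span at most $C\kappa$, and the claim follows.

Let $\xi\le1/16$. Then $h_0=1$, so $B,\Lambda\le C$ for every end time. We first show that, for some constant $C_1$ depending only on $(J,\gamma)$,
$$0\le p\cdot v_t^N-\bar V_t^N(p)\le C_1\xi\qquad\text{for all }t,N,p.\tag{13}$$
The left inequality is (2). For the right one, put $q_o=|p_o|$, $b_o=p_o/q_o$ and $e_o=1-b_o(o)$. The sum $\sum_oq_oe_o$ is the probability of a wrong reading, so it is at most $\xi$.

We have $\|\delta_o-b_o\|_{\rm TV}=e_o$, $\Psi(\delta_o,b_o)=\sqrt{e_o}$ and $\lambda\le2\sqrt\xi$. Lemma C.1 with $h=1$ therefore gives
$$v_t^N(o)-V_t^N(b_o)\le(1+B)e_o+2\Lambda\sqrt{\xi e_o}.$$
Also, $b_o\cdot v_t^N-v_t^N(o)\le Be_o$. Add these two inequalities and average with weights $q_o$. Since $\sum_oq_o\sqrt{e_o}\le\sqrt\xi$, the result is at most $(1+2B+2\Lambda)\xi$. This proves (13).

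By (1) and (13), $L_tv_{t+1}^N-C_1\xi\le v_t^N\le L_tv_{t+1}^N$ for $t<N$. Bellman operators are monotone and commute with adding constants. Hence, for $t+J\le N$,
$$\mathbf Lv_{t+J}^N-JC_1\xi\le v_t^N\le\mathbf Lv_{t+J}^N,$$
and the same holds for $v^T$. Proposition 3.1 gives
$$\operatorname{sp}(v_t^T-v_t^N)\le\gamma\operatorname{sp}(v_{t+J}^T-v_{t+J}^N)+2JC_1\xi.$$
Iterate this $\lfloor(N-t)/J\rfloor$ times and bound the last span by Proposition 5.2. We get
$$\operatorname{sp}(v_t^T-v_t^N)\le C\gamma^{(N-t)/J}+2JC_1\xi/\eta.$$
By (13), passing to $\operatorname{sp}(\bar V_t^T-\bar V_t^N)$ adds at most $2C_1\xi$. Since $\xi\le\kappa$, the claim follows. ∎

## E Proof of Theorem 4.1

**Upper bound.** Regret never exceeds $T$, so assume $\kappa<\infty$. Let $p_t$ be the law of $s_t$ given the readings and actions before step $t$. Consider a block of Algorithm 1 that starts at $t$, with total reward $R$. Conditionally on the history before $t$, define its loss as
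$$\bar V_t^T(p_t)-\mathbb E^{\rm ALG}\big[R+\bar V_{t+m}^T(p_{t+m})\big].$$
The expected losses telescope to the regret.

If $N=T$, the plan is optimal and the loss is zero. Otherwise $N=t+K<T$, which happens in at most $T/m$ blocks. Let $\mathbb E^*$ refer to a policy attaining $\bar V_t^T(p_t)$, started from the same $p_t$. The plan maximizes $\mathbb E[R+\bar V_{t+m}^N(p_{t+m})]$. Writing $f=\bar V_{t+m}^T-\bar V_{t+m}^N$, the loss is therefore at most
$$\mathbb E^*[f(p_{t+m})]-\mathbb E^{\rm ALG}[f(p_{t+m})]\le\operatorname{sp}(f).$$
By Proposition 5.3,
$$\mathcal R(\text{Algorithm 1})\le CT\,\frac{\gamma^{(K-m)/J}+\kappa}{m}.\tag{14}$$

**Lower bound.** Proposition 5.1(b) gives $\mathfrak R\ge c\gamma^{k/J}$. It remains to show $\mathfrak R\ge c\min\{1,\kappa/K\}$.

If $J=1$ or $\alpha^2>\varepsilon$, then $\kappa\le\xi/\varepsilon$. Proposition 5.1(a) with $m=K$ gives $\mathfrak R\ge\gamma\xi/(4K)\ge c\kappa/K$.

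Otherwise apply Proposition 5.1(c) with $\ell=\min\{K,\lfloor\varepsilon/\alpha^2\rfloor\}$, taking $\ell=K$ if $\alpha=0$. When $\alpha>0$, we have $\lfloor\varepsilon/\alpha^2\rfloor\ge\varepsilon/(2\alpha^2)\ge\varepsilon\kappa$. Since $2\ell+k\le3K$,
$$\mathfrak R\ge\frac{\varepsilon\ell}{48K}\ge\frac\varepsilon{48}\min\Big\{1,\frac{\varepsilon\kappa}K\Big\}.$$

**The case $J=1$.** If $\gamma^k\ge\xi$, then $U\le2\gamma^k$, and Proposition 5.1(b) gives $\mathfrak R\ge\gamma^2U/8$. Otherwise let $m$ be the least integer with $\gamma^{K-m}\ge\xi$. Then $2\le m\le K$ and $\gamma^{K-m}<\xi/\gamma$, so $U\le2\xi/(\gamma m)$. Proposition 5.1(a) gives $\mathfrak R\ge\gamma\xi/(4m)\ge\gamma^2U/8$. ∎

**Proof of Corollary 4.2.** The lower bounds come from Theorem 4.1, so we only need to bound $U$.

- If $\xi\ge1/4$, then $\kappa\ge1/4$, and $m=K$ gives $U\le5\kappa/K$.
- If $\gamma^{k/J}\le\xi^2$, take $m=\lceil K/2\rceil$. Then $K-m\ge k/2$, so $\gamma^{(K-m)/J}\le\xi\le\kappa$ and $U\le4\kappa/K$.
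- If $\xi<1/4$, then $\kappa\le4\xi$, and $m=1$ gives $U\le5\max\{\gamma^{k/J},\xi\}$.

In the range left open after the corollary, $U\le5\xi$ and $K\le C\log(1/\xi)$, while $\mathfrak R\ge c\xi/K$. This gives the stated gap. ∎

## F Proof of Theorem 4.3

Use Example 1 with $n=1$, and take $\rho$ from (4). Fix numbers $3/4\le\beta_0<\beta_1<\dots<\beta_T\le1$. Let $G_t\in\{0,1\}$ be the parity of $(t\bmod K)+\lfloor t/K\rfloor$. Then $G_{t+K}=1-G_t$, and $G_t\ne G_{t-1}$ for at least one of any two consecutive values of $t$. The cost at step $t$ is
$$\frac{\beta_t}2\,\mathbf 1\{s\ne\bot,\ a\ne s\}+\frac\rho2\,\mathbf 1\{a=G_t\ne G_{t+1}\}.$$

We measure costs in units of $\rho/2$. By (4), changing action at a step $t\ge1$ has conditional expected cost $\sigma_t=\beta_t$ if $o_t=\bot$, and $\sigma_t=\beta_t/\rho\ge\beta_t$ otherwise. The events $\{o_t=\bot\}$ are independent, unaffected by the actions, and have probability at least $\eta$.

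*What the planner does.* Consider the plan made at a step $1\le t\le T-K$, with end time $N=t+K$. Suppose $G_t=0$, so that $G_N=1$. For $t\le i\le N$, let $W_i(a)$ be the least expected cost of steps $i,\dots,N-1$, before the reading $o_i$ and given $a_{i-1}=a$. Put $Y_i=W_i(0)-W_i(1)$.

Apart from the switching charge at step $i$, playing $0$ there costs
$$X_i=G_{i+1}-G_i+Y_{i+1}$$
more than playing $1$. Optimizing the decision to switch gives
$$Y_i=\mathbb E\big[\max\{-\sigma_i,\min\{X_i,\sigma_i\}\}\big]\ge\min\{X_i,\beta_i\}.$$
Thus $Z_i=Y_i+G_i$ satisfies $Z_N=1$ and $Z_i\ge\min\{Z_{i+1},\beta_i\}$. By backward induction $Z_i\ge\beta_i$, and so
$$X_t=Z_{t+1}\ge\beta_{t+1}>\beta_t.$$
On reading $\bot$, the planner therefore strictly prefers action $1$, whatever it played before. Exchanging the labels $0$ and $1$ covers the case $G_t=1$. Hence $a_t=1-G_t$ whenever $o_t=\bot$ and $1\le t\le T-K$.

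Let $S$ be the number of changes of action. A change occurs at each $2\le t\le T-K$ for which $G_t\ne G_{t-1}$ and $o_{t-1}=o_t=\bot$. So $\mathbb ES\ge\eta^2(T-K-2)/2$.

*What it costs.* Let $\Sigma$ be the number of $t<T$ with $G_t\ne G_{t+1}$. The better of the two constant policies pays at most $\Sigma/2$ units. For any actions,
$$\mathbf 1\{a_t=G_t\ne G_{t+1}\}=\tfrac12\big(\mathbf 1\{G_t\ne G_{t+1}\}+\mathbf 1\{a_t=G_t\}-\mathbf 1\{a_t=G_{t+1}\}\big).$$
Sum over $t$ and pair $\mathbf 1\{a_t=G_t\}$ with $\mathbf 1\{a_{t-1}=G_t\}$. These cancel unless the action changes, so the total is at least $(\Sigma-S-1)/2$. The switching charges add at least $\frac34\mathbb ES$ in expectation. In the original units, the regret is at least
$$\frac\rho2\Big(\frac{\mathbb ES}4-\frac12\Big)\ge\frac{\gamma\eta^2\xi}{16}(T-K-2)-\frac14.$$

Together with Proposition 5.1(b), this shows that the worst-case regret per step is at least $c(\gamma^{k/J}+\xi)$ as $T\to\infty$. For $\xi\le1/4$, the matching upper bound is (14) with $m=1$, since $\kappa\le4\xi$. For $\xi>1/4$, it follows from $\mathcal R\le T$. ∎
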